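# A Jeffreys Formula for the Many-Node Capacity of Rate-Limited Distributed Fusion over Smooth Finite-Output Channels with One Probing Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed quantized transmission, a federated learning client is heard by $K$ nodes that report to a fusion server. We find the capacity of this network up to $o(1)$ as $K\to\infty$ when the nodes share a budget of $KC$ nats per symbol. The node channels are of finitely many types and are smooth, strictly positive and identifiable, with finite outputs. The nodes may know the codebook and process arbitrarily long blocks. Suppose the server may first read $o(K)$ probe nodes, at least $\ln K$ of each type, and broadcast once. Then the capacity for $d$-dimensional symbols is $\frac d2\ln\frac{K}{2\pi e}+\Lambda+o(1)$, where $\Lambda$ is a single-letter, rate-limited version of the Jeffreys integral. When the power $P_K$ vanishes and $KP_K\to\infty$, we find the capacity up to $o(1)$ without any downlink. For one-bit nodes under a binding budget, the optimal design has an explicit participation threshold, and every participating node is reproduced with a positive bit error rate.**

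***Index Terms*—Federated machine learning, distributed quantization and fusion, relay networks, Jeffreys prior, participation control.**

## I. Introduction

Federated machine learning (FL) over wireless links is limited by the accuracy with which model updates reach the server. Kandelusy, Brinton and Kim [1] proposed that a cluster of nearby nodes quantize each client's signal and forward it for fusion, following the distributed reception model of [2]. They asked when erroneous information should be used rather than excluded, and studied a threshold on the bit error rate (BER). Behind this lies a more basic question. Given many noisy nodes and a limited reporting budget, which nodes should report, how accurately, and how much information can the server then obtain?

Related works settle two special cases. If all observations reach the server, the theorem of Clarke and Barron [3] gives the capacity up to $o(1)$ in terms of the Jeffreys prior. Yang and Combes [4] extended it to cost constraints and applied it to quantized receivers. If the links are limited but the nodes are oblivious to the codebook [5], compress-and-forward is optimal for conditionally independent observations [6].

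With limited links and unrestricted nodes, the network is a primitive diamond network, whose capacity is unknown in general. For Gaussian channels, compress-and-forward is within $\frac12\ln(eK)$ per user of the cut-set bound [7]. Improved converses for two relays appear in [8], [9]. Fisher information under rate constraints has been studied in estimation [10], [11], where two-stage adaptation is also known to be useful [12].

These estimation results do not give a capacity converse. Capacity lets the block length $n$ grow before $K$, so the unknown codeword has far more coordinates than there are nodes. The codebook is also discrete, and the nodes can be tailored to it. We overcome both difficulties with a one-sided Laplace approximation whose error per symbol is uniform in $n$ and in the node maps. The contributions are as follows.

- **Capacity Formula:** For smooth, positive, identifiable finite-output channels of finitely many types, we find the capacity up to $o(1)$ with one probing round (Theorem 1). When $P_K\to0$ and $KP_K\to\infty$, no probing is needed (Theorem 2).
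- **Converse:** Under the same channel assumptions, the upper bounds cover arbitrary codebook-aware block processing, with $o(K)$ probe nodes or none (Lemma 3).
- **Participation Control:** For one-bit nodes we derive the optimal participation threshold and node BERs. For independent Gaussian gradients we derive the smallest aggregation error, up to a factor $1+o(1)$ (Section IV).

## II. System Model

Information is measured in nats. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### A. Federated Machine Learning

As in [1], $N$ clients hold gradients in $\mathbb R^Z$ and the server wants their average. Each client has its own cluster and frequency band, and the downlink is perfect. We study one cluster and return to the average in Corollary 2.

### B. Distributed quantized transmission and fusion

The client sends a codeword $X=(X_1,\dots,X_n)\in\Theta^n$, where $\Theta\subset\mathbb R^d$. Every codeword satisfies the cost constraint $\frac1n\sum_t\rho(X_t)\le P$.

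Node $k$ has a type $s(k)$ in a finite set $\mathcal S$. The type represents its channel state and is known to all. A fraction $\omega_s>0$ of the nodes has type $s$, and $K$ grows through values for which every $K\omega_s$ is an integer. Given $X$, the observations
$$Y_{k,t}\sim W_{s(k)}(\cdot\,|X_t)$$
are independent and take values in a finite set $\mathcal Y$. For example, a sign quantizer in Gaussian noise has $W_s(1|x)=\Phi(h_s^Tx)$. A node of [1] is a pair of such quantizers.

### C. Participation control

A fixed probe set contains $K_0$ nodes of each type. After the client has transmitted, the cluster proceeds as follows.

1. The probe nodes send their observations, denoted $T$, to the server.
2. The server broadcasts $T$, or any function of it.
3. Every other node sends a message $M_k=f_k(Y_k,T)$ from a finite set $\mathcal M_k(T)$. A singleton set means that the node is silent.
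4. The server decodes from $T$ and $M=(M_k)_k$.

The maps $f_k$ are arbitrary and may depend on the codebook. For every $T$, the budget is
$$nK_0|\mathcal S|\ln|\mathcal Y|+\sum_k\ln|\mathcal M_k(T)|\le nKC. \tag{1}$$
The case $K_0=0$ is the network without a downlink. The capacity $\mathsf C_K(C,P)$ is the supremum of the rates achievable with vanishing error probability as $n\to\infty$, with $K$ fixed.

## III. Capacity Analysis

### A. Preliminaries

*1) Rate-limited Fisher information:* Let $\sigma_s(y|x)=\nabla_x\ln W_s(y|x)$ be the score. Let $Q=(Q_s)_s$ be a family of test channels from $Y$ to an output $U$. With $Y\sim W_s(\cdot|x)$ and $U\sim Q_s(\cdot|Y)$ in the $s$-th term, define
$$J(x,Q)=\sum_s\omega_s\,\mathrm{Cov}\big(\mathbb E[\sigma_s(Y|x)\mid U]\big),\qquad R(x,Q)=\sum_s\omega_s\,I(Y;U).$$
For $\lambda\ge0$, put
$$\psi_\lambda(x)=\sup_Q\Big\{\tfrac12\ln\det J(x,Q)-\lambda R(x,Q)\Big\}. \tag{2}$$
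Both $J$ and $R$ are averages of continuous functions of the posterior of $Y$. By Carathéodory's theorem, finite output alphabets therefore attain every pair $(J,R)$. Choosing a test channel at random and revealing the choice averages these pairs.

*2) Sums of scores:* We need a central limit theorem whose error per coordinate does not grow with the dimension. Bounds for general bounded summands, such as [13], do not have this property.

**Lemma 1:** Let $\xi_1,\dots,\xi_K\in\mathbb R^D$ be independent and centered, with $\mathbb Ee^{\langle u,\xi_k\rangle}\le e^{b|u|^2/2}$ for all $u$. Let $\mu=K^{-1/2}\sum_k\xi_k$ and $\Sigma=\mathrm{Cov}\,\mu$. Let $U=\mu+G$, where $G$ is an independent standard Gaussian vector. Then $U$ can be coupled with $U^*\sim\mathcal N(0,I+\Sigma)$ so that
$$\mathbb E|U-U^*|^2\le c_b\,D/\sqrt K,$$
where $c_b$ depends only on $b$.

*Proof:* Put $\tau=K^{-1/2}$ and write $G=\sqrt\tau\,G_1+\sqrt{1-\tau}\,G_2$ with independent standard Gaussian vectors. Let
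$$T_k=G_1+\sqrt\tau\,\xi_k,\qquad g_k=\mathbb E[\xi_k|T_k],\qquad g=K^{-1/2}\sum_kg_k.$$
The vector $U-\sqrt\tau\,T_k$ is independent of $(\xi_k,G_1)$. Hence $\mathbb E[\mu|U]=\mathbb E[g|U]$.

By the Donsker–Varadhan inequality, a law at relative entropy $\delta$ from that of $\xi_k$ has a mean of squared norm at most $2b\delta$. Since $\mathrm{Cov}\,\xi_k\preceq bI$,
$$\mathbb E|g_k|^2\le2b\,I(\xi_k;T_k)\le b\tau\,\mathbb E|\xi_k|^2\le b^2\tau D.$$
Let $a(G_1)=\mathbb E[g|G_1]$. The $g_k$ are independent given $G_1$, so $\mathbb E|g-a|^2\le b^2\tau D$. By Cauchy–Schwarz, $\mathbb E|a|^2\le b^2D/\tau$.

Conditioning $a(G_1)$ on $G$ multiplies its Hermite component of degree $j$ by $\tau^{j/2}$. The constant component is zero. After conditioning, the components of degree at least two have total second moment at most $\tau^2\,\mathbb E|a|^2\le b^2\tau D$. For the linear component,
$$\mathbb E[g_kG_1^T]=\mathbb E[\xi_kT_k^T]-\sqrt\tau\,\mathbb E[g_k\xi_k^T]=\sqrt\tau\,(\mathrm{Cov}\,\xi_k-\mathrm{Cov}\,g_k).$$
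Thus the linear part of $\mathbb E[a|G]$ is $(\Sigma-\Sigma_0)G$, where $\Sigma_0=\frac1K\sum_k\mathrm{Cov}\,g_k$. As $\Sigma_0\preceq bI$, we have $\mathbb E|\Sigma_0G|^2\le b\,\mathrm{Tr}\,\Sigma_0\le b^3\tau D$.

Since $\mathbb E[a|U]=\mathbb E[\mathbb E[a|G]\,|U]$, the vector $r=\mathbb E[\mu-\Sigma G\,|U]$ satisfies
$$\mathbb E|r|^2\le3(2b^2+b^3)\tau D.$$
The density $p$ of $U$ obeys $\nabla\ln p(U)=-\mathbb E[G|U]$, and $U=(I+\Sigma)\mathbb E[G|U]+r$. Therefore
$$\nabla\ln p(U)+(I+\Sigma)^{-1}U=(I+\Sigma)^{-1}r.$$
So the Fisher information of $U$ relative to $\mathcal N(0,I+\Sigma)$ is at most $\mathbb E|r|^2$. The Gaussian logarithmic Sobolev and Talagrand inequalities [14] bound the squared Wasserstein distance by $\|I+\Sigma\|^2\le(1+b)^2$ times this relative Fisher information. ∎

*3) Response to a weak random field:* The next lemma replaces a Taylor expansion of a node's log-likelihood. It uses one additional weak Gaussian observation. Regularizing a posterior by such observations is an idea from stochastic localization [15].

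**Lemma 2:** Let $B$ be a random vector with finitely many values, $|B|^2=n$ and $\mathrm{Cov}\,B\preceq I$. Let $O$ be any observation of $B$. Let $O^+=(O,\sqrt\alpha B+G)$, where $\alpha>0$ and $G$ is an independent standard Gaussian vector. Define the random function $\varphi(w)=\ln\mathbb E[e^{\langle w,B\rangle}|O^+]$ and the matrix $\Psi=\mathbb E\,\mathrm{Cov}(B|O^+)$.

Let $\zeta$ be a function of $O$. Let $(\Gamma,e)$ be independent of $(B,O,G)$, with $\Gamma\sim\mathcal N(0,\Omega)$. If $\zeta$ and $e$ are square integrable, then
$$\mathbb E\varphi(\zeta+\Gamma+e)\ge\mathbb E\langle B,\zeta\rangle+\tfrac12\mathrm{Tr}(\Omega\Psi)+\langle\mathbb EB,\mathbb Ee\rangle-\frac{\mathrm{Tr}\,\Omega^2}{8\alpha}-\sqrt{\frac{n\|\Omega\|\,\mathbb E|e|^2}{\alpha}}. \tag{3}$$

*Proof:* The function $\phi(z)=\ln\mathbb E[e^{\langle z,B\rangle}|O]$ is convex. Since $|B|$ is constant, Bayes' rule gives $\varphi(w)=\phi(z+w)-\phi(z)$ with $z=\alpha B+\sqrt\alpha G$.

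Write $\sqrt\alpha G+\Gamma=(\alpha I+\Omega)^{1/2}G^*$. Then $G^*$ is standard Gaussian and independent of $(B,O)$. Put
$$z^*=\alpha B+\sqrt\alpha G^*,\qquad \hat B=\nabla\phi(z^*)=\mathbb E[B|O,z^*].$$
The triples $(B,O,z^*)$ and $(B,O,z)$ have the same law. The tangent plane of $\phi$ at $z^*$ therefore gives
$$\mathbb E\varphi(\zeta+\Gamma+e)\ge\mathbb E\big\langle\hat B,\ \zeta+\big((\alpha I+\Omega)^{1/2}-\sqrt\alpha I\big)G^*+e\big\rangle.$$
The first term equals $\mathbb E\langle B,\zeta\rangle$.

For the second, the identity $\mathbb E[\hat Bz^{*T}]=\mathbb E[Bz^{*T}]$ yields $\mathbb E[\hat BG^{*T}]=\sqrt\alpha\,\Psi$. Now use $0\preceq\Psi\preceq I$ and $\sqrt\alpha(\sqrt{\alpha+u}-\sqrt\alpha)\ge u/2-u^2/(8\alpha)$ for $u\ge0$.

For the third, $\mathbb E[\hat B|\Gamma,e]=\mathbb E[\mathbb E[\hat B|G^*]\,|\Gamma]$. The squared maximal correlation of the jointly Gaussian pair $(G^*,\Gamma)$ is $\|\Omega(\alpha I+\Omega)^{-1}\|\le\|\Omega\|/\alpha$. Hence $\mathbb E\big|\mathbb E[\hat B|\Gamma,e]-\mathbb EB\big|^2\le n\|\Omega\|/\alpha$, and Cauchy–Schwarz finishes the proof. ∎

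### B. Assumptions

**Assumption 1:** $\Theta$ is the closure of a nonempty bounded open set, and its boundary has measure zero. The cost $\rho$ is continuous.

**Assumption 2:** Every $W_s(y|\cdot)$ is positive and three times continuously differentiable on a neighborhood of $\Theta$.

**Assumption 3 (identifiability):** The map $x\mapsto(W_s(\cdot|x))_s$ is injective on the interior of $\Theta$. The Fisher matrix $F(x)=\sum_s\omega_s\mathrm{Cov}\,\sigma_s(Y|x)$ is nonsingular on $\Theta$.

Under these assumptions, $J(\cdot,Q)$ and $R(\cdot,Q)$ are bounded and equicontinuous over all $Q$. Indeed, an output $u$ contributes the weight $\sum_yQ_s(u|y)$ times a fixed continuous function of $x$ and of the normalized vector $Q_s(u|\cdot)$, and these weights sum to $|\mathcal Y|$.

It follows that $e^{2\psi_\lambda}=\sup_Qe^{-2\lambda R}\det J$ is continuous. Taking $U=Y$ shows that it is positive, so $\psi_\lambda$ is continuous. Let $\psi_{\lambda,\kappa}$ be defined as in (2) with $J+\kappa I$ in place of $J$. Then $e^{2\psi_{\lambda,\kappa}}-e^{2\psi_\lambda}=O(\kappa)$, so $\psi_{\lambda,\kappa}\to\psi_\lambda$ uniformly as $\kappa\downarrow0$.

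### C. Capacity Formula

**Theorem 1:** Let Assumptions 1–3 hold, and fix $C>0$ and $P>\min_\Theta\rho$. If $\ln K\le K_0=o(K)$, then
$$\mathsf C_K(C,P)=\frac d2\ln\frac K{2\pi e}+\Lambda(C,P)+o(1), \tag{4}$$
where
$$\Lambda(C,P)=\min_{\lambda,\beta\ge0}\Big\{\lambda C+\beta P+\ln\int_\Theta e^{\psi_\lambda(x)-\beta\rho(x)}\,dx\Big\}. \tag{5}$$
The upper bound in (4) holds for every $K_0=o(K)$, including $K_0=0$.

For $C\ge\ln|\mathcal Y|$, the minimum is attained at $\lambda=0$, where $e^{\psi_0}=\sqrt{\det F}$. This is the formula of [3], [4].

**Theorem 2:** Let Assumptions 1–3 hold, with $0$ in the interior of $\Theta$ and $\rho(x)=|x|^2$. Fix $C>0$, and let $P_K\to0$ and $KP_K\to\infty$. For every $K_0=o(K)$, including $K_0=0$,
$$\mathsf C_K(C,P_K)=\frac d2\ln\frac{KP_K}d+\gamma(C)+o(1),\qquad \gamma(C)=\sup_{Q:\,R(0,Q)\le C}\tfrac12\ln\det J(0,Q). \tag{6}$$

### D. Converse

**Lemma 3:** Let Assumptions 1–3 hold. Fix $\lambda\ge0$, $\varepsilon>0$ and a sequence $K_0=o(K)$. There are constants $c,K_1$ such that the following holds for all $K\ge K_1$, all $n$, all node maps satisfying (1), and every random $X\in\Theta^n$.

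There is a random $V\in(\mathbb R^d)^n$ with $\mathbb E[V|X]=0$ and $\mathbb E|V|^2\le cn/K$ such that
$$\frac1nI(X;T,M)\le\frac d2\ln\frac K{2\pi e}+\frac1n\sum_t\mathbb E\big[\psi_\lambda(X_t)-\ln q(X_t+V_t)\big]+\lambda C+\varepsilon \tag{7}$$
for every probability density $q$ on $\mathbb R^d$ with $|\ln q(x)|=O(1+|x|^2)$.

*Proof:* Use a smooth cutoff outside $\Theta$ to interpolate each $W_s$ with the uniform law. This extends the channels to $\mathbb R^d$ so that $\ln W_s$ has bounded derivatives of orders one to three.

Let $c_0=\sup|\sigma_s|^2$. Choose $\kappa>0$, then an integer $m$, then $\alpha>0$, so that
$$\psi_{\lambda,\kappa}\le\psi_\lambda+\frac\varepsilon4,\qquad\frac{c_0}{\kappa m}\le\frac\varepsilon4,\qquad\frac{\lambda m\alpha}2\le\frac\varepsilon4.$$
Below, $c$ denotes constants depending only on the channels, $\kappa$ and $\alpha$. Sums over $k$ exclude the probe nodes.

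*Step 1: Additional observations.* Let $B_k\in\{0,1\}^{n|\mathcal Y|}$ have entries $\mathbf 1\{Y_{k,t}=y\}$. With independent standard Gaussian vectors $G_{k,j}$, define
$$O_k^i=\big(M_k,\ \sqrt\alpha B_k+G_{k,1},\ \dots,\ \sqrt\alpha B_k+G_{k,i}\big),\qquad0\le i\le m.$$

Condition on $X=x$ and on $T$. The remaining nodes are then independent, and $\mathrm{Cov}\,B_k\preceq I$. Let $A_k$ be the block diagonal matrix given by $(A_kv)_{t,y}=\langle\sigma_{s(k)}(y|x_t),v_t\rangle$. The score of node $k$ is $A_k^TB_k$. It is centered, with a block diagonal covariance $F_k$. Put
$$\xi_k^i=\mathbb E[A_k^TB_k|O_k^i],\qquad J_k^i=\mathrm{Cov}\,\xi_k^i,\qquad J^i=\frac1K\sum_kJ_k^i.$$
The matrices $J^i$ increase with $i$, and $\mathrm{Tr}\,J^m\le c_0n$.

*Step 2: A variational bound.* Fix $i<m$. With a fresh standard Gaussian vector $G_0$, set
$$H=(J^i+\kappa I)^{-1},\qquad V=\frac1KH\sum_k\xi_k^i+\frac1{\sqrt K}H^{1/2}G_0.$$
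Then $V$ is centered, with covariance $\Sigma/K$, where
$$\Sigma=HJ^iH+H\preceq2H\preceq(2/\kappa)I.$$

Let $L(v)$ be the likelihood of $(T,O^{i+1})$ under input $X+v$ divided by its likelihood under input $X$. Mutual information is at most the average divergence from any fixed output law. Taking the output law induced by $q^{\otimes n}$ gives
$$I(X;T,M)\le I(X;T,O^{i+1})\le-\mathbb E\ln\int q^{\otimes n}(X+v)L(v)\,dv.$$
Given $(X,T,O^{i+1})$, the vector $V$ is Gaussian with covariance $H/K$. Jensen's inequality with respect to this Gaussian law yields
$$I(X;T,M)\le\frac{nd}2\ln\frac K{2\pi e}+\frac12\mathbb E\ln\det(J^i+\kappa I)-\sum_t\mathbb E\ln q(X_t+V_t)-\mathbb E\ln L(V). \tag{8}$$
In these two displays, the expectations also average over $(X,T)$. Steps 3–5 are again conditional on $(X,T)$.

*Step 3: The likelihood of one node.* Node $k$ contributes $\varphi_k(w_k(v))$ to $\ln L(v)$, where
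$$\varphi_k(w)=\ln\mathbb E[e^{\langle w,B_k\rangle}|O_k^{i+1}],\qquad w_k(v)_{t,y}=\ln\frac{W_{s(k)}(y|x_t+v_t)}{W_{s(k)}(y|x_t)}.$$
We claim that
$$\mathbb E\varphi_k(w_k(V))\ge\frac1K\mathrm{Tr}(HJ_k^i)-\frac1{2K}\mathrm{Tr}(\Sigma J_k^{i+1})-cnK^{-5/4}. \tag{9}$$

The score has independent bounded blocks. By Hoeffding's lemma and Jensen's inequality, the vectors $H^{1/2}\xi_l^i$ satisfy the hypothesis of Lemma 1 with $b=c_0/\kappa$. We use zero vectors for the probe nodes.

Obtain $V'$ from $V$ by replacing $\xi_k^i$ with an independent copy $\xi'$. Lemma 1 couples $V'$ with $V^*\sim\mathcal N(0,\Sigma/K)$ so that $\mathbb E|V'-V^*|^2\le cnK^{-3/2}$. We take $(V',V^*,\xi')$ independent of all variables of node $k$. Then
$$V=V^*+\tfrac1KH\xi_k^i+\delta,\qquad\delta=V'-V^*-\tfrac1KH\xi'.$$
Both $\mathbb E|\delta|^2$ and $\mathbb E|V-V^*|^2$ are at most $cnK^{-3/2}$.

Write $w_k(v)=A_kv+r(v)$, and let $r_2$ be the quadratic Taylor term of $r$. The function $\varphi_k$ is 1-Lipschitz for the norm $\sum_t\max_y|w_{t,y}|$. Replacing $r(V)$ by $r_2(V^*)$ therefore changes $\mathbb E\varphi_k$ by at most
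$$c\,\mathbb E\Big[|V-V^*|\,(|V|+|V^*|)+\sum_t|V_t^*|^3\Big]\le cnK^{-5/4}.$$

Now apply Lemma 2 with $O=O_k^i$ and
$$\zeta=\tfrac1KA_kH\xi_k^i,\qquad\Gamma=A_kV^*,\qquad e=A_k\delta+r_2(V^*).$$
Here $\|\Omega\|\le c/K$ and $\mathbb E|e|^2\le cnK^{-3/2}$, so the last two terms of (3) are at most $cnK^{-5/4}$ in size. The first three are
$$\mathbb E\langle B_k,\zeta\rangle=\frac{\mathrm{Tr}(HJ_k^i)}K,\qquad\frac12\mathrm{Tr}(\Omega\Psi)=\frac{\mathrm{Tr}\big(\Sigma(F_k-J_k^{i+1})\big)}{2K},\qquad\langle\mathbb EB_k,\mathbb Ee\rangle=-\frac{\mathrm{Tr}(\Sigma F_k)}{2K}.$$
The last identity uses $A_k^T\mathbb EB_k=0$ and the fact that the mean Hessian of $\ln W_s$ is minus its Fisher matrix. Adding the three terms proves (9).

*Step 4: All nodes.* Given $(X,T)$, the log-likelihood ratio of the probe nodes is a fixed linear function of $v$, plus a remainder of size at most $cK_0|v|^2$. Since $V$ is centered, these nodes contribute at least $-cnK_0/K$. Summing (9) and using $\Sigma\preceq2H$ and $H\preceq I/\kappa$ gives
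$$\mathbb E\ln L(V)\ge-\frac1\kappa\mathrm{Tr}(J^{i+1}-J^i)-cn\Big(K^{-1/4}+\frac{K_0}K\Big). \tag{10}$$

*Step 5: Single letters.* Define a test channel $Q_s^t$ as follows. It picks a node $k$ of type $s$ uniformly and reveals $k$. Unless $k$ is a probe node, it also outputs a sample from the conditional law of $O_k^i$ given $Y_{k,t}$. The $t$-th diagonal block of $J^i$ is then $J(x_t,Q^t)$.

The $Y_{k,t}$ are independent over $t$, and each Gaussian observation carries at most $n\alpha/2$ nats. Hence (1) gives
$$\sum_tR(x_t,Q^t)\le\frac1K\sum_kI(Y_k;O_k^i)\le n\Big(C+\frac{m\alpha}2\Big).$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus
$$\frac12\ln\det(J^i+\kappa I)\le\sum_t\psi_{\lambda,\kappa}(x_t)+\lambda n\Big(C+\frac{m\alpha}2\Big). \tag{11}$$

Insert (10) and (11) into (8), and let $i$ be uniform on $\{0,\dots,m-1\}$. The trace in (10) telescopes and contributes at most $nc_0/(\kappa m)$. For large $K$, the last term of (10) is at most $n\varepsilon/4$ in size. This proves (7). ∎

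*Upper bound in Theorem 1:* Fix $\lambda,\beta\ge0$. For $\ell\ge1$, let
$$u_\ell(x)=\max_{x'\in\Theta}\{\psi_\lambda(x')-\beta\rho(x')-\ell|x-x'|\},\qquad q=e^{u_\ell}\Big/\int e^{u_\ell}.$$
Then
$$\psi_\lambda(X_t)-\ln q(X_t+V_t)\le\ln\int e^{u_\ell}+\beta\rho(X_t)+\ell|V_t|.$$
The average over $t$ of $\mathbb E|V_t|$ is at most $\sqrt{c/K}$. Apply (7) and Fano's inequality, and let $K\to\infty$, then $\varepsilon\to0$, then $\ell\to\infty$. By dominated convergence, $\int e^{u_\ell}\to\int_\Theta e^{\psi_\lambda-\beta\rho}$. This gives the bound for every $(\lambda,\beta)$. ∎

*Upper bound in Theorem 2:* The function $\gamma$ is finite, nondecreasing and concave on $(0,\infty)$, as one sees by mixing test channels. Let $\lambda$ be a supergradient at $C$, so that $\psi_\lambda(0)+\lambda C=\gamma(C)$.

In (7), take $q=\mathcal N\big(0,\frac{P_K+c/K}dI\big)$. Since $\mathbb E\langle X,V\rangle=0$,
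$$-\frac1n\sum_t\mathbb E\ln q(X_t+V_t)\le\frac d2\ln\frac{2\pi e(P_K+c/K)}d.$$
As $P_K\to0$, continuity and Markov's inequality give $\frac1n\sum_t\mathbb E\psi_\lambda(X_t)\le\psi_\lambda(0)+o(1)$, uniformly over codes. As $KP_K\to\infty$, the term $c/K$ is negligible. Fano's inequality completes the proof. ∎

### E. Achievability

We use the standard compress-and-forward bound [5], [6, Prop. 1]. In a discrete memoryless network, let relay $k$ observe $\tilde Y_k$ and apply a test channel $\tilde Y_k\to U_k$. All rates below $I(X;(U_k)_k)$ are achievable if the link rates satisfy
$$\sum_{k\in\mathcal A}C_k\ge I(U_{\mathcal A};\tilde Y_{\mathcal A}|U_{\mathcal A^c})\quad\text{for every set }\mathcal A.$$
As usual, typical codewords meet any cost limit above $\mathbb E\rho(X)$. In this subsection, $X$ denotes a single symbol.

Take an interior point $x_j$ and finite test channels $Q^j$ with $J_j=J(x_j,Q^j)$ nonsingular. Put $R_j=R(x_j,Q^j)$ and $\hat\sigma_s^j(u)=\mathbb E_{x_j}[\sigma_s(Y|x_j)|U=u]$. Define
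$$m_j(x)=\sum_s\omega_s\,\mathbb E_x\hat\sigma_s^j(U),\qquad S_j(x)=\sum_s\omega_s\,\mathrm{Cov}_x\,\hat\sigma_s^j(U).$$
Then $\nabla m_j(x_j)=S_j(x_j)=J_j$.

Fix $\varepsilon\in(0,\frac12)$. Call a closed cube $\Theta_j$, centered at $x_j$ and contained in the interior of $\Theta$, *good* if the following hold.

- The map $m_j$ is injective on $\Theta_j$, and $\ln|\det\nabla m_j|\ge\ln\det J_j-\varepsilon$ there.
- $\mathrm{Tr}(J_j^{-1}S_j)\le d+\varepsilon$ on $\Theta_j$.
- For each type and every input law on $\Theta_j$, the information $I(Y;U)$ exceeds its value at $x_j$ by at most $\varepsilon$.

Every sufficiently small cube centered at $x_j$ is good.

**Lemma 4:** Let $X$ have a fixed bounded density on finitely many disjoint good cubes, which have probabilities $\nu_j>0$. Let $\ln K\le K_0=o(K)$. For large $K$, the rate
$$\frac d2\ln\frac K{2\pi e}+h(X)+\frac12\sum_j\nu_j\ln\det J_j-4\varepsilon-o(1) \tag{12}$$
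is achievable with budget $\sum_j\nu_jR_j+2\varepsilon$ and any cost limit above $\mathbb E\rho(X)$. For a single cube, the statement holds for every $K_0=o(K)$, including zero, and uniformly over densities.

*Proof:* By Assumption 3, the cubes have disjoint compact images under $x\mapsto(W_s(\cdot|x))_s$. For each symbol, the server selects the cube $\hat\jmath$ whose image is closest to the empirical laws of the probe observations, and broadcasts $\hat\jmath$. By Hoeffding's inequality, the error probability is $O(e^{-cK_0})=o(1/\ln K)$. With one cube, this step is unnecessary.

Node $k$ applies $Q_{s(k)}^{\hat\jmath}$. The server does so itself for the probe nodes. In the compress-and-forward bound, let $\tilde Y_k=(Y_k,\hat\jmath)$, and treat the probe data as one further relay with an unlimited link. Link rates above $I(Y_k;U_k|\hat\jmath)$ then suffice. By the third property of good cubes, these rates and the $o(K)$ probing cost fit the stated budget. For fixed $K$, a fine discretization of $X$ changes all of these quantities arbitrarily little.

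It remains to bound $I(X;\hat\jmath,\bar\sigma)$, where $\bar\sigma=\frac1K\sum_{k=1}^K\hat\sigma_{s(k)}^{\hat\jmath}(U_k)$. By injectivity,
$$g(x)=\mathbf 1_{\Theta_{\hat\jmath}}(x)\;\mathcal N\big(m_{\hat\jmath}(x);\,\bar\sigma,\,J_{\hat\jmath}/K\big)\,|\det\nabla m_{\hat\jmath}(x)|$$
integrates to at most one. Therefore
$$I(X;\hat\jmath,\bar\sigma)\ge h(X)+\mathbb E\ln\big[(1-\varepsilon)g(X)+\varepsilon/\mathrm{vol}(\Theta)\big].$$
Keep the first summand when $\hat\jmath$ is correct and the second otherwise.

When $\hat\jmath$ is correct, $\bar\sigma$ can be coupled to equal the statistic formed with the true cube $j$. Given $X=x$, that statistic has mean $m_j(x)$ and covariance $S_j(x)/K$. The quadratic term in $\ln g(X)$ thus costs at most $(d+\varepsilon)/2$ in expectation. The other terms are $O(\ln K)$, so the error event changes their expectation by $o(1)$. The first property of good cubes and $\ln(1-\varepsilon)\ge-2\varepsilon$ now give (12). ∎

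*Lower bound in Theorem 1:* On the set $C>0$, $P>\min\rho$, define
$$a(C,P)=\liminf_{K\to\infty}\Big[\mathsf C_K(C,P)-\frac d2\ln\frac K{2\pi e}\Big].$$
This function is nondecreasing, and it is concave by time sharing. The converse shows that $a<\infty$. Lemma 4, with an erasure test channel and one small cube of low cost, shows that $a>-\infty$. Hence $a$ has a supergradient $(\lambda,\beta)\ge0$ at $(C,P)$.

At each interior point, choose finite test channels that attain (2) within $\varepsilon$. By Vitali's covering theorem, there are finitely many disjoint good cubes, with union $\Theta'$, such that $\psi_\lambda\le\psi_\lambda(x_j)+\varepsilon$ on each $\Theta_j$ and
$$\ln\int_{\Theta'}e^{\psi_\lambda-\beta\rho}\ge\ln\int_\Theta e^{\psi_\lambda-\beta\rho}-\varepsilon.$$
Let $X$ have density proportional to $e^{\psi_\lambda-\beta\rho}$ on $\Theta'$. Put $C'=\sum_j\nu_jR_j+2\varepsilon$ and $P'=\mathbb E\rho(X)+\varepsilon$. The supergradient inequality and Lemma 4 give
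$$\begin{aligned}a(C,P)-\lambda C-\beta P&\ge a(C',P')-\lambda C'-\beta P'\\&\ge h(X)+\mathbb E[\psi_\lambda(X)-\beta\rho(X)]-(6+2\lambda+\beta)\varepsilon\\&\ge\ln\int_\Theta e^{\psi_\lambda-\beta\rho}-(7+2\lambda+\beta)\varepsilon.\end{aligned}$$
Let $\varepsilon\to0$. Together with the converse, this proves (4) and shows that the minimum in (5) is attained. ∎

*Lower bound in Theorem 2:* Use one good cube centered at $0$, with test channels that attain $\gamma(C-2\varepsilon)$ within $\varepsilon$. Let $\tilde X$ have a bounded, compactly supported density with $\mathbb E|\tilde X|^2<1$ and $h(\tilde X)\ge\frac d2\ln\frac{2\pi e}d-\varepsilon$. For large $K$, the input $X=\sqrt{P_K}\,\tilde X$ lies in the cube. Apply the single-cube case of Lemma 4 and let $\varepsilon\to0$, using the continuity of $\gamma$. ∎

## IV. One-Bit Nodes and Model Aggregation

Let $\mathcal Y=\{0,1\}$ and fix $x$. Put $p_s=W_s(1|x)$ and $v_s=p_s(1-p_s)$. Let $h_{\rm b}$ be the binary entropy, and define
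$$\theta(a)=\frac1{1-2a}\ln\frac{1-a}a,\qquad\theta(\tfrac12)=2.$$

**Corollary 1:** Under Assumptions 1–3, the supremum in (2) is attained by test channels for which $Y$ is $U$ passed through a binary symmetric channel with BER $a_s\le\min(p_s,1-p_s)$. Equality means that type $s$ is silent. These test channels have
$$J=\sum_s\omega_s\frac{v_s-a_s(1-a_s)}{v_s^2}\nabla p_s\nabla p_s^T,\qquad R=\sum_s\omega_s\big[h_{\rm b}(p_s)-h_{\rm b}(a_s)\big].$$
Suppose $\lambda>0$, and let $\ell_s=\nabla p_s^TJ^{-1}\nabla p_s/v_s^2$ at the optimum. Then type $s$ participates if and only if $\ell_s>2\lambda\theta(p_s)$. In that case its BER is positive and solves $\theta(a_s)=\ell_s/(2\lambda)$.

*Proof:* Let $\hat p=\Pr(Y=1|U)$. The conditional score is $(\hat p-p_s)\nabla p_s/v_s$. Also $\mathrm{Var}\,\hat p=v_s-u_s$, where $u_s=\mathbb E[\hat p(1-\hat p)]$.

The expansion
$$\ln2-h_{\rm b}(a)=\sum_{j\ge1}\frac{(1-4u)^j}{2j(2j-1)},\qquad u=a(1-a),$$
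shows that $h_{\rm b}$ is concave in $u$. For a given $u_s$, the rate is therefore smallest when $\hat p\in\{a_s,1-a_s\}$ with $a_s(1-a_s)=u_s$.

The objective in (2) is then concave in $(u_s)_s\in\prod_s[0,v_s]$, with partial derivatives $\omega_s[\lambda\theta(a_s)-\ell_s/2]$. The function $\theta$ is symmetric about $\frac12$ and decreases strictly from $\infty$ on $(0,\frac12]$. The first-order conditions give the claim. ∎

*Illustrative example:* Take identical sign quantizers $W(1|x)=\Phi(x)$ and $0<C\le\ln2$. In the regime of Theorem 2, with no downlink,
$$\mathsf C_K=\frac12\ln\Big(\frac2\pi(1-2a)^2KP_K\Big)+o(1),\qquad h_{\rm b}(a)=\ln2-C,\quad a\le\tfrac12.$$
Collecting error-free bits from as many nodes as the budget allows would replace $(1-2a)^2$ by $C/\ln2$.

| Bits per node and symbol | Optimal BER $a$ | $(1-2a)^2$ | Power gain over excluding nodes |
|---|---|---|---|
| 0.50 | 0.110 | 0.608 | 0.85 dB |
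| 0.25 | 0.215 | 0.326 | 1.15 dB |
| 0.10 | 0.316 | 0.135 | 1.32 dB |

It is better to hear every node with errors than to hear fewer nodes perfectly. By the converse, no processing of the sign bits improves on this asymptotically.

**Corollary 2:** Let $N$ clients use separately operated copies of the cluster, in the setting of Theorem 1 or Theorem 2. Let all gradient entries be independent $\mathcal N(0,\varsigma^2)$ variables, and let each client send $n=\lfloor bZ\rfloor$ symbols for a fixed $b>0$. As $Z\to\infty$, the smallest mean-square error per coordinate of the average gradient is
$$(1+o(1))\,\frac{\varsigma^2}N\,e^{-2b\,\mathsf C_K},$$
where $o(1)$ refers to $K\to\infty$ and $\mathsf C_K$ is given by (4) or (6).

*Proof:* The gradients remain independent given the server's data. The minimum error of their average is therefore $N^{-2}$ times the sum of the individual minimum errors. Each of these is at least $\varsigma^2e^{-2I(X;T,M)/Z}$ by the Gaussian rate-distortion bound, and Section III-D bounds $I(X;T,M)$ for every admissible input law. Separate source and channel coding attains $\varsigma^2e^{-2b\mathsf C_K}$ for each client. ∎

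## V. Conclusion

For smooth, positive, identifiable finite-output channels of finitely many types, we determined the many-node capacity of rate-limited distributed fusion up to a vanishing term. The result uses one probing round at fixed power, and no downlink when $P_K\to0$ and $KP_K\to\infty$. In both settings, knowledge of the codebook at the nodes brings no asymptotic gain. For one-bit nodes, the formula specifies which nodes should participate and at what BER.

Two cases remain open. At fixed power without a downlink, (4) is proved only as an upper bound. Protocols whose feedback depends on a constant fraction of the nodes are not covered.
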